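# On the integrality gap of small relaxations of the minimum $s-t$ cut problem with a budget constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one budget constraint of integer bound $b$, the natural linear relaxation of the budgeted minimum $s-t$ cut problem has integrality gap at most $b+1$. We show that this is almost the best worst-case guarantee of any small linear or semidefinite relaxation that is independent of the objective. There is a constant $\gamma>0$ such that, for all large $n$ and all $1\le b\le 2^{n^\gamma}$, some instance with at most $n$ nodes and budget $b$ forces every such relaxation of size at most $2^{n^\gamma}$ to have gap at least $b/n$. The relaxation may use auxiliary variables and may depend arbitrarily on the graph and the budget constraint. For $0/1$ budget costs on at most $m$ arcs, the natural relaxation has gap at most $m$, and for every fixed $0<\alpha<1$, a gap below $m^{1-\alpha}$ requires size $2^{m^{\Omega(\alpha)}}$ in the worst case. No complexity assumption is used.

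**Keywords** Minimum $s-t$ cut problem · Budget constraints · Extended formulations · Semidefinite programming

**Mathematics Subject Classification** 90C27 · 90C22 · 90C05

## 1 Introduction

Let $G=(V,A)$ be a directed graph with a source $s$, a sink $t$ and two cost functions $c^1,c^2:A\to\mathbb Z_+$. An $s-t$ *cut* is a node set $C$ that contains $s$ but not $t$. Its cost $c(C)$ under a function $c$ is the total cost of the arcs leaving $C$. Given an integer $b$, the cut is *feasible* if $c^1(C)\le b$. The *budgeted minimum $s-t$ cut problem* (BMCP) asks for a feasible cut minimizing $c^2(C)$. We call $(G,c^1,b)$ the *instance* and $c^2$ the *objective*. All our instances have a feasible cut.

Aissi and Mahjoub [1] study the natural linear relaxation of this problem, with any number of budgets. They characterize when its minimal optimal basic solutions are integral, and they give a four-node example whose integrality gap grows linearly with $b$. They conclude by proposing a search for valid inequalities.

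We determine how much such a strengthening can achieve in the worst case, provided it is chosen before the objective and has a small description, possibly in a lifted space. A single budget suffices for our lower bounds.

### 1.1 Related work

The BMCP is strongly NP-hard [18]. Burch et al. [5] and Hayrapetyan et al. [11] give pseudo-approximation algorithms for closely related problems. For undirected graphs, Chestnut and Zenklusen [7] give a $2(n-1)$-approximation algorithm and a reduction from the densest $k$-subgraph problem.

An unbounded gap caused by one knapsack row can often be repaired. For the minimum knapsack problem, the knapsack cover inequalities of Carr et al. [6] reduce the gap to $2$. Bazzi et al. [2] obtain gap $2+\varepsilon$ with an objective-independent formulation of quasi-polynomial size. One might hope for a similar formulation of the BMCP, at least with a gap polynomial in $n$.

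On the negative side, Braun, Pokutta and Roy [3] prove constant-factor lower bounds for formulations of sparsest cut and balanced separator. Lee, Raghavendra and Steurer [14] show how to transfer sum-of-squares lower bounds to arbitrary semidefinite relaxations. Much stronger size bounds were recently obtained by Kothari and Lin [13] for constraint satisfaction, in an OpenAI preprint [17] for perfect matching, and by Pelleriti and Pokutta [19] for several problems, including exact formulations of knapsack. We know of no earlier lower bound of the order of the budget on the gap of general relaxations of the BMCP.

Our proof follows the plan of [14]. The closest construction is that of [17], where an inconsistent parity system is realized by cells of vertices. Slack matrices with a very small shift, like ours, are studied by Hrubeš [12]. Our sum-of-squares bound is a quantitative analogue over the integers of Grigoriev's bound for parity systems [10]. It is also related to lower bounds on the coefficients of algebraic proofs [8, 20].

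### 1.2 Our contributions

We prove that the guarantee $b+1$ of the natural relaxation is optimal up to a factor $O(n)$ among objective-independent linear and semidefinite relaxations of size at most $2^{n^\gamma}$, for all $b\le 2^{n^\gamma}$ (Theorem 1). In particular, their gap can be exponential in a power of $n$, so the result of [2] has no counterpart for cuts. For $0/1$ budget costs we obtain the nearly tight bound $m^{1-\alpha}$ (Corollary 2).

The natural relaxation always certifies a positive bound when the optimum is positive. We therefore need a system whose inconsistency has a linear proof, but for which every proof of low degree certifies only a tiny violation. We show that flow conservation over the integers, written in binary, is such a system (Theorem 2).

### 1.3 Organization

Section 2 states the main result and constructs the instances. Section 3 proves the sum-of-squares bound. Section 4 transfers it to arbitrary relaxations and derives the corollaries.

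## 2 Relaxations and hard instances

Let $d^C\in\{0,1\}^A$ be the incidence vector of the arcs leaving $C$, and let $[k]=\{1,\dots,k\}$. The natural relaxation considered in [1] is

$$d_{uv}\ge p_u-p_v,\quad d_{uv}\ge0\quad\text{for all }(u,v)\in A,\qquad p_s=1,\quad p_t=0,\qquad c^1\cdot d\le b. \tag{1}$$

**Definition 1** A *relaxation of size $N$* of an instance is a set

$$Q=\{d\in\mathbb R^A:\ (d,w)\in\mathcal L\text{ and }S(d,w)\succeq0\text{ for some }w\}$$

containing $d^C$ for every feasible cut $C$. Here $w$ is a vector of any dimension, $\mathcal L$ is an affine space, and $S$ is an affine map into the real symmetric matrices of order $N$.

A linear program with $N$ inequalities is the case of diagonal $S$. We do not require that $Q$ be efficiently constructible.

**Definition 2** For an objective $c$, let $\mathrm{OPT}(c)$ be the minimum cost of a feasible cut and let $Q(c)=\inf_{d\in Q}c\cdot d$. The *gap* of $Q$ is the supremum of $\mathrm{OPT}(c)/Q(c)$ over all objectives with $\mathrm{OPT}(c)>0$. The ratio is infinite if $Q(c)\le0$.

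The following bound comes from the standard averaging argument that also underlies [5, 11].

**Proposition 1** *Relaxation (1) has gap at most $b+1$. If $c^1$ is $0/1$-valued, its gap is also at most $|A|$.*

*Proof* Given a solution $(d,p)$, choose a threshold uniformly in $(0,1)$ and let $C$ consist of the nodes whose potential exceeds it. Each arc $(u,v)$ leaves $C$ with probability at most $d_{uv}$. Hence $\mathbb E\,c^1(C)\le b$, and $C$ is feasible with probability at least $1/(b+1)$. Thus $c^2\cdot d\ge\mathrm{OPT}(c^2)/(b+1)$. For $0/1$ costs, either $b+1\le|A|$, or every cut is feasible and the same argument gives gap $1$. □

**Example 1** Take a path $s,u,t$ with $c^1=(b+1,0)$ and $c^2=(0,1)$. The optimum is $1$, and (1) has value $1/(b+1)$. Here the single valid equation $d_{su}=0$ closes the gap.

Our main result gives instances that no small system can repair.

**Theorem 1** *There is a constant $\gamma>0$ such that the following holds for every sufficiently large $n$ and every integer $1\le b\le2^{n^\gamma}$. There is an instance $(G,c^1,b)$, with at most $n$ nodes and $\sum_{a\in A}c^1_a\le2b$, such that every relaxation $Q$ of size at most $2^{n^\gamma}$ admits an objective $c^2:A\to\{0,1\}$ with*

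$$\mathrm{OPT}(c^2)\ge1\qquad\text{and}\qquad Q(c^2)\le n/b.$$

We first describe an inconsistent system of equations, and then encode it in the budget constraint.

**The system.** Let $D,L,W$ be positive integers, and put

$$h=24D^2,\qquad H=h^3+1,\qquad R=2H,\qquad q=H^2L.$$

We assume that $HW\le2^L$. Consider an auxiliary complete graph on the set $\{0\}\cup[h]^3$. We call its $H$ elements *points* and order them arbitrarily. Let $\chi_0=1$, and $\chi_v=0$ for $v\ne0$. The system will say, digit by digit, that some flow has net outflow $\chi_v$ at every point $v$.

For points $u<v$ and $0\le l<L$, introduce a *digit* variable $a_{uv,l}$, and let $a_{vu,l}$ stand for $-a_{uv,l}$. For each point $v$, list the other points as $u_1,\dots,u_{H-1}$. The equations *of $v$* are, for $0\le l<L$,

$$\rho_{v,l,k}-\rho_{v,l,k-1}-a_{vu_k,l}=0\quad(k\in[H-1]),\qquad 2\rho_{v,l+1,0}-\rho_{v,l,H-1}=0. \tag{2}$$

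The *registers* $\rho$ are variables, except for the constants $\rho_{v,0,0}=-\chi_v$ and $\rho_{v,L,0}=0$.

There are $q$ equations in all. Give equation $j$ the weight $\omega_j=2^l$, where $l$ is its index in (2). The weighted left-hand sides of the equations of $v$ add up to $\chi_v-\sum_{u,l}2^la_{vu,l}$. Summing over $v$ gives the identity

$$\sum_{j=1}^q\omega_j\cdot(\text{left-hand side of equation }j)=1. \tag{3}$$

Write each left-hand side with four *slots*, the first two added and the last two subtracted. Each slot holds one variable or one of the constants $0,-1$. Let

$$Z=\{(z^1,z^2,z^3,z^4)\in\{-R,\dots,R\}^4:\ z^1+z^2=z^3+z^4\}.$$

An element $z\in Z^q$ assigns values to all slots so that each equation holds separately.

A *check* is either a pair of slots holding the same variable, or a slot holding a constant. Its violation is the absolute difference between the two values, or between the value and the constant. Let $\operatorname{viol}(z)$ be the sum of all violations. There are at most $16q^2$ checks, each with violation at most $2R$.

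**The instance.** Let $U>4R$ be an integer such that $b_0=U\sum_j\omega_j\le b$. For each equation $j$, create two sets $V_j^+,V_j^-$ of $U$ nodes each. Let $G$ be the complete directed graph on these nodes together with $s$ and $t$. Set

$$c^1_{ut}=\omega_j\quad(u\in V_j^+),\qquad c^1_{su}=\omega_j\quad(u\in V_j^-),\qquad c^1_{st}=b-b_0,$$

and let all other budget costs be zero. The costs add up to at most $2b$. A cut $C$ is feasible exactly when

$$\sum_{j=1}^q\omega_j\bigl(|C\cap V_j^+|-|C\cap V_j^-|\bigr)\le0. \tag{4}$$

**The objectives.** Let $y=(y_1,\dots,y_q)$, where $y_j$ consists of an ordering of $V_j^+$ and an ordering of $V_j^-$. The first $4R$ nodes of $V_j^+$ form two consecutive *blocks* of $2R$ nodes, which represent the first two slots of equation $j$. The first $4R$ nodes of $V_j^-$ represent the last two slots in the same way. Create the following *links*.

- For two slots holding the same variable, link the nodes in corresponding positions of their blocks.
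- For a slot holding a constant $a$, link the first $R+a$ nodes of its block to $s$ and the others to $t$.
- For each $j$ and each $k>4R$, link the $k$-th node of $V_j^+$ to the $k$-th node of $V_j^-$.

Let $c_y$ be $1$ on both arcs of every link and $0$ elsewhere. Thus $c_y(C)$ counts the links separated by $C$.

**Lemma 1** *For every $y$ we have $\mathrm{OPT}(c_y)\ge1$.*

*Proof* Suppose that $C$ separates no link. Give each slot the value $k-R$, where $k$ is the number of nodes of its block in $C$. These values define a consistent assignment to the variables and respect the constants. The nodes outside the blocks cancel in $|C\cap V_j^+|-|C\cap V_j^-|$, so this difference equals the left-hand side of equation $j$. By (3), the sum in (4) equals $1$. Hence $C$ is infeasible. □

## 3 A lower bound for sums of squares

A vector-valued function on $Z^q$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the $q$ coordinates.

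**Theorem 2** *Let $\varepsilon\ge0$ and $0\le\eta\le1$. Suppose that a function $\psi$ from $Z^q$ to a Euclidean space has degree at most $D$ and satisfies*

$$\bigl|\operatorname{viol}(z)-\varepsilon-\|\psi(z)\|^2\bigr|\le\eta\qquad\text{for all }z\in Z^q.$$

*Then $\varepsilon\le3\eta+O(Rq^2hL/W)$, with an absolute implied constant.*

The proof builds a signed average over flows. It hides the unit supply of point $0$ in random imbalances of order $W$, and then removes these imbalances by polynomial extrapolation.

We use two classical tools; see [15]. The first is Minsky–Papert *symmetrization*. Suppose that a function of $T\subseteq[h]$ is a sum of terms, each depending on the membership in $T$ of at most $2D$ elements. Then its average over the sets of size $j$ is given, for $j=0,\dots,h$, by a polynomial in $j$ of degree at most $2D$. The second tool is part (i) below, due to Ehlich and Zeller and to Rivlin and Cheney.

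**Lemma 2**

(i) *Let $P$ be a polynomial of degree at most $2D$, and let $k\ge h/2$ be an integer. If $P(0),\dots,P(k)$ lie in an interval of length $w$, then $|P'|\le w/2$ on $[0,k]$.*

(ii) *There are reals $\theta_1,\dots,\theta_h$ with $\sum_j|\theta_j|\le3$ such that $P(0)=\sum_j\theta_jP(j)$ for every polynomial $P$ of degree at most $2D$.*

*Proof* Let $\kappa$ be the maximum of $|P'|$ on $[0,k]$. The range of $P$ on $[0,k]$ has length at most $w+\kappa$. Markov's inequality for polynomials gives $\kappa\le4D^2(w+\kappa)/k\le(w+\kappa)/3$, which proves (i).

If $|P|\le1$ on $[h]$ and $|P(0)|>1$, then (i) gives $|P(0)|-1\le(|P(0)|+1)/2$. Hence the functional $(P(1),\dots,P(h))\mapsto P(0)$ has norm at most $3$ with respect to the maximum norm. Extending it to $\mathbb R^h$ by the Hahn–Banach theorem gives (ii). □

A *flow* is an antisymmetric integer function $F$ on pairs of points; conservation is not required. Let $e_{uv}$ be the unit flow on the edge from $u$ to $v$, with $e_{uu}=0$.

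A real function $f$ of a pair of flows is a *test* if $|f|\le1$ and $f$ is a sum of terms, each determined by the values of the two flows on the edges incident to some set of at most $2D$ points.

We consider random pairs of flows of the form $\mathbf F=\mathbf F_0+\sum_i\varphi_i\mathbf P_i$. Here $\mathbf F_0$ and the *generators* $\mathbf P_i$ are fixed pairs, and the $\varphi_i$ are independent and uniform in $[W]$. A pair $\mathbf Y$ has *length at most $k$* if it is a sum of at most $k$ generators or negated generators, repetitions allowed. Shifting one $\varphi_i$ by one changes its law by $1/W$ in total variation. Therefore, for such a pair and any test $f$,

$$|\mathbb Ef(\mathbf F+\mathbf Y)-\mathbb Ef(\mathbf F)|\le2k/W. \tag{5}$$

The next lemma extends this to certain shifts that need not lie in the span of the generators.

**Lemma 3** *Let $\mathbf Y_1,\dots,\mathbf Y_h$ be pairs of flows such that no point is incident to the supports of two of them. Suppose that each $\mathbf Y_k-\mathbf Y_1$ has length at most $11$. Then every test $f$ satisfies*

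$$|\mathbb Ef(\mathbf F+\mathbf Y_1)-\mathbb Ef(\mathbf F)|\le23hL/W.$$

*Proof* Put $g(x)=\mathbb Ef(\mathbf F+x\mathbf Y_1)$ for integers $x$. For $0\le l\le L$, symmetrization gives a polynomial $P_l$ of degree at most $2D$ such that

$$P_l(j2^l)=\mathbb E_{|T|=j}\,\mathbb Ef\Bigl(\mathbf F+2^l\sum_{k\in T}\mathbf Y_k\Bigr),\qquad j=0,\dots,h.$$

By (5), at each of these arguments $x=j2^l$ we have $|P_l(x)-g(x)|\le22x/W$.

For $l<L$, it follows that $|P_l-P_{l+1}|\le44h2^l/W$ at the arguments $j2^{l+1}$, $j=0,\dots,h/2$. After rescaling, Lemma 2(i) gives $|P_l'-P_{l+1}'|\le22h/W$ on $[0,1]$. Since $|f|\le1$, it also gives $|P_L'|\le2^{-L}\le1/W$ on $[0,1]$.

Adding these bounds, we get $|P_0(1)-P_0(0)|\le(22hL+1)/W$. Finally, $P_0(0)=g(0)$, $|P_0(1)-g(1)|\le22/W$ and $h\ge24$. □

For $i,j\in[h]$, call $\{i\}\times[h]^2$ *group $i$*, and call $\{(i,j)\}\times[h]$ a *cell* of that group.

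**Definition 3** A *drain* in group $i$ is a pair $(\xi,r)$ generated as follows. Given $j\in[h]$, choose $j$ cells of the group uniformly at random, and mark one of them uniformly. Let $r$ be the point of the marked cell whose last coordinate is $1$. Let $\xi=\sum\varphi_{uv}e_{uv}$, where the sum is over the pairs $u<v$ lying in a common chosen cell and the coefficients are independent and uniform in $[W]$. The *signed average* over the drain is $\tilde{\mathbb E}=\sum_j\theta_j\mathbb E_j$, where $\mathbb E_j$ is the expectation with $j$ chosen cells.

The signed average has total mass $1$ and total absolute mass at most $3$. For a test $f$ and a fixed pair $\mathbf F_0$, symmetrization over the chosen cells and Lemma 2(ii) give

$$\tilde{\mathbb E}f(\mathbf F_0+(\xi,\xi))=\tilde{\mathbb E}f(\mathbf F_0+(\xi,0))=\tilde{\mathbb E}f(\mathbf F_0+(0,\xi))=f(\mathbf F_0). \tag{6}$$

For points $u<v<w$, call $e_{uv}+e_{vw}+e_{wu}$ a *triangle*. Let $\Phi$ be the sum of all triangles, with independent coefficients uniform in $[W]$. For $J\subseteq[h]$, obtain $\Phi^J$ from $\Phi$ by independently redrawing the coefficient of each triangle contained in a single group $i\in J$.

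From now on, $\tilde{\mathbb E}$ denotes the product of the signed averages over all drains involved and the ordinary expectation over $(\Phi,\Phi^J)$. With $(\xi,r)$ a drain in group $1$, define

$$p_f(J)=\tilde{\mathbb E}f(\Phi+\xi+e_{0r},\ \Phi^J+\xi+e_{0r}).$$

We show that the shared drain can be replaced by two independent drains in any redrawn group.

**Lemma 4** *Let $f$ be a test, $i\in J$ and $o=(i,1,1)$. Let $(\xi',r')$ and $(\xi'',r'')$ be drains in group $i$. Then, with $\sigma=650hL/W$,*

$$\Bigl|p_f(J)-\tilde{\mathbb E}f(\Phi+\xi'+e_{0o}+e_{or'},\ \Phi^J+\xi''+e_{0o}+e_{or''})\Bigr|\le\sigma. \tag{7}$$

*Proof* By (6), $p_f(J)=\tilde{\mathbb E}f(\mathbf F)$, where

$$\mathbf F=(\Phi+\xi+\xi'+e_{0r},\ \Phi^J+\xi+\xi''+e_{0r}).$$

Fix the chosen and marked cells of the three drains. These choices have total absolute mass at most $27$. Now $\mathbf F$ is a random pair with the following generators:

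- $(\tau,0)$ and $(0,\tau)$ for each redrawn triangle $\tau$, and $(\tau,\tau)$ for each other triangle;
- $(e_{uv},e_{uv})$, $(e_{uv},0)$ and $(0,e_{uv})$ for the edges inside the chosen cells of $\xi$, $\xi'$ and $\xi''$, respectively.

In particular, $(\tau,\tau)$ has length at most $2$ for every triangle $\tau$.

Let $u_k,w_k',w_k''$ be the points with last coordinate $k$ in the marked cells of $\xi,\xi',\xi''$, and let $v_k=(i,1,k)$. Put

$$\mathbf Y_k=(e_{u_kv_k}+e_{v_kw_k'},\ e_{u_kv_k}+e_{v_kw_k''}).$$

Only points with last coordinate $k$ are incident to the support of $\mathbf Y_k$.

Write $\square(\cdot,\cdot,\cdot,\cdot)$ for the unit flow around a closed walk on four points, not necessarily distinct. It is a sum of at most two triangles on these points, with signs. The first component of $\mathbf Y_k-\mathbf Y_1$ equals

$$\square(u_1,u_k,v_k,v_1)-e_{u_1u_k}+\square(v_1,v_k,w_k',w_1')+e_{w_1'w_k'},$$

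and the second is the same with $w''$ in place of $w'$. The first two terms are common to both components and contribute length at most $4+1$. The last two lie in group $i$ and contribute at most $2+1$ per component. The total is at most $11$.

By Lemma 3, we may add $\mathbf Y_1$ to $\mathbf F$ at the price of an error $23hL/W$. Both components then contain $e_{0r}+e_{ro}$. By (5), replacing this by $e_{0o}$ costs at most $4/W$. The resulting pair no longer involves $r$, so after averaging, (6) removes $(\xi,\xi)$. The total error is at most $27(23hL+4)/W\le\sigma$. □

*Proof of Theorem 2* We first associate an element $z(F)\in Z^q$ with each flow $F$. Call a point $v$ *balanced* if $\sum_uF(v,u)=\chi_v$ and $|F(v,u)|<2^L$ for all $u$.

At a balanced point $v$, let $a_{vu,l}$ be the $l$-th binary digit of $|F(v,u)|$, taken with the sign of $F(v,u)$. Compute the registers successively from (2). This gives

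$$\rho_{v,l,0}=-\sum_{l\le l'<L}\ \sum_u2^{l'-l}a_{vu,l'},$$

so all registers are integers and $\rho_{v,L,0}=0$. By induction on $l$, $|\rho_{v,l,0}|\le H$, so all registers lie in $[-R,R]$. Use these values for the slots of the equations of $v$. At an unbalanced point, give all slots the value $0$.

The coordinates of $z(F)$ belonging to $v$ depend only on the edges incident to $v$. A check that involves only equations of balanced points has violation zero.

For a real function $g$ on $Z^q$, put $\Lambda(g)=\tilde{\mathbb E}g(z(\Phi+\xi+e_{0r}))$. Then $\Lambda(1)=1$ and $|\Lambda(g)|\le3\max|g|$. Let $M=32Rq^2+1$, which bounds both $\operatorname{viol}$ and $\|\psi\|^2$.

**Claim 1** $\Lambda(\operatorname{viol})\le M\sigma$.

*Proof of Claim 1* Let $g$ be the violation of one check. It involves equations of at most two points, so $f(F,F')=g(z(F))/(2R)$ is a test. Choose a group $i$ containing neither point, and apply Lemma 4 with $J=\{i\}$.

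In the flow $\Phi+\xi'+e_{0o}+e_{or'}$, every point $v$ outside group $i$ has net outflow $\chi_v$. Its incident edges carry at most $(H-2)W+1<2^L$ in absolute value, so it is balanced. The second term in (7) is therefore zero, and $\Lambda(g)\le2R\sigma$. Now sum over the checks. □

**Claim 2** $\Lambda(\|\psi\|^2)\ge-3M\sigma$.

*Proof of Claim 2* The function $f(F,F')=\langle\psi(z(F)),\psi(z(F'))\rangle/M$ is a test, and $\Lambda(\|\psi\|^2)=Mp_f(\emptyset)$.

Let $\Psi_i(\Phi)$ be the signed average of $\psi(z(\Phi+\xi'+e_{0o}+e_{or'}))$ over a drain in group $i$, with $\Phi$ fixed. For $i\in J$, the second term in (7) equals

$$\frac1M\,\mathbb E\langle\Psi_i(\Phi),\Psi_i(\Phi^J)\rangle=\frac1M\,\mathbb E\,\Bigl\|\mathbb E\bigl[\Psi_i(\Phi)\mid\text{the coefficients not redrawn}\bigr]\Bigr\|^2.$$

This quantity is nonnegative. By Jensen's inequality, it does not increase as $J$ grows. Hence

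$$-\sigma\le p_f(J)\le p_f(\{i\})+2\sigma\qquad\text{whenever }i\in J. \tag{8}$$

Each term of $f$ reads the edges incident to at most $2D$ points. Redrawing a group that contains none of these points does not affect it. By symmetrization, the average of $p_f(J)$ over $|J|=j$ is a polynomial $P(j)$ of degree at most $2D$. Averaging (8) gives $-\sigma\le P(j)\le P(1)+2\sigma$ for all $j\in[h]$.

If $P(0)\ge-\sigma$, we are done. Otherwise $P(0),\dots,P(h)$ lie in $[P(0),P(1)+2\sigma]$, and Lemma 2(i) gives

$$P(1)-P(0)\le\tfrac12\bigl(P(1)+2\sigma-P(0)\bigr).$$

Thus $p_f(\emptyset)=P(0)\ge P(1)-2\sigma\ge-3\sigma$. □

Applying $\Lambda$ to the hypothesis of the theorem, we conclude that

$$\varepsilon\le\Lambda(\operatorname{viol})-\Lambda(\|\psi\|^2)+3\eta\le4M\sigma+3\eta.\qquad\square$$

## 4 From relaxations to sums of squares

The next lemma is a transfer statement in the spirit of [13, 14, 17]. We give a direct proof of the form we need, which has an exponentially small additive error. Matrix norms are Frobenius norms, and expectations are uniform unless specified otherwise.

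**Lemma 5** *Let $X,Y$ be finite sets, and let $\pi_{y,z}$ be a distribution on $X$ for each $y\in Y$ and $z\in Z$. Suppose that for every $z\in Z$ and every $g:X\to\mathbb R$,*

$$\mathbb E_y\bigl(\mathbb E_{\pi_{y,z}}g-\mathbb Eg\bigr)^2\le\lambda^2\,\mathbb Eg^2,\qquad\text{where }\lambda=\frac1{4q^2|Z|}. \tag{9}$$

*For $y\in Y^q$ and $z\in Z^q$, let $\pi_{y,z}$ be the product of the distributions $\pi_{y_j,z_j}$. Let $P(x)$, $x\in X^q$, and $B(y)$, $y\in Y^q$, be positive semidefinite matrices of order $N$, with $\langle P(x),B(y)\rangle\le M$ for all $x,y$. Then some function $\psi$ of degree at most $D$ satisfies*

$$\Bigl|\mathbb E_y\mathbb E_{x\sim\pi_{y,z}}\langle P(x),B(y)\rangle-\|\psi(z)\|^2\Bigr|\le7MN2^{-D}\qquad\text{for all }z\in Z^q.$$

*Proof* We first rescale the factors; compare [4]. Restrict all matrices to the span of the ranges of the $P(x)$. Choose a matrix of maximum determinant in the convex hull of the $P(x)$. Applying a congruence to the $P(x)$ and the inverse congruence to the $B(y)$, we may assume that this matrix is the identity. Maximality gives $\operatorname{tr}P(x)\le N$, and convexity gives $\operatorname{tr}B(y)\le M$. Hence $\|P(x)\|\le N$ and $\|B(y)\|\le M$.

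We shall use the following known inequality of Powers–Størmer type, for positive semidefinite $S,S'$:

$$\|(S-S')^2\|\le\|S^2-S'^2\|. \tag{10}$$

Indeed, a unit eigenvector $v$ of $S-S'$ with eigenvalue $\kappa$ satisfies $|v^\top(S^2-S'^2)v|=|\kappa|\,v^\top(S+S')v\ge\kappa^2$. Squaring and summing over an orthonormal eigenbasis gives (10).

Put $\tau=1/(2\sqrt q)$. For $z\in Z$, let $\ell_z\in\mathbb R^{\{*\}\cup Z}$ have entry $1$ at $*$, entry $\tau$ at $z$, and zeros elsewhere.

*One coordinate.* Let $P$ be any function from $X$ to positive semidefinite matrices. Write $\bar P=\mathbb EP$ and $P_{y,z}=\mathbb E_{\pi_{y,z}}P$. Let $T(y)$ be the block column whose block $*$ is $\bar P^{1/2}$ and whose block $z$ is $\tau^{-1}(P_{y,z}^{1/2}-\bar P^{1/2})$. The matrix $\Gamma(y)=T(y)T(y)^\top$ is positive semidefinite, and

$$(\ell_z\otimes I)^\top\,\Gamma(y)\,(\ell_z\otimes I)=P_{y,z}. \tag{11}$$

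By (10),

$$\|\Gamma(y)\|=\|T(y)^\top T(y)\|\le\|\bar P\|+4q\sum_{z\in Z}\|P_{y,z}-\bar P\|.$$

Applying (9) to each matrix entry and using Minkowski's inequality, we obtain

$$\bigl(\mathbb E_y\|\Gamma(y)\|^2\bigr)^{1/2}\le(1+1/q)\bigl(\mathbb E_x\|P(x)\|^2\bigr)^{1/2}. \tag{12}$$

The factor in (12) does not depend on the order of the matrices.

*All coordinates.* Apply this construction to the coordinates $1,\dots,q$ in turn, each time for every fixed value of the other arguments. Identity (11) is linear in $\Gamma$, so it commutes with averaging over later coordinates. We obtain positive semidefinite matrices $\Gamma(y)$, $y\in Y^q$, such that

$$(\ell(z)\otimes I)^\top\,\Gamma(y)\,(\ell(z)\otimes I)=\mathbb E_{x\sim\pi_{y,z}}P(x),\qquad\bigl(\mathbb E_y\|\Gamma(y)\|^2\bigr)^{1/2}\le\mathrm eN,$$

where $\ell(z)=\ell_{z_q}\otimes\dots\otimes\ell_{z_1}$.

Define a symmetric matrix $\Theta$ by $\ell^\top\Theta\ell=\mathbb E_y\langle\Gamma(y),\ell\ell^\top\otimes B(y)\rangle$ for all vectors $\ell$. Then $0\preceq\Theta\preceq\mathrm eMN\cdot I$, and the average in the statement equals $\ell(z)^\top\Theta\ell(z)$.

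Expand $\ell(z)$ according to the set $S\subseteq[q]$ of factors in which the entry $\tau$ is chosen. The terms are orthogonal. The term indexed by $S$ has norm $\tau^{|S|}$ and depends only on the coordinates in $S$. Let $\ell'(z)$ be the sum of the terms with $|S|\le D$. Then

$$\|\ell'(z)\|\le\|\ell(z)\|\le\mathrm e^{1/8},\qquad\|\ell(z)-\ell'(z)\|^2\le\sum_{k>D}(q\tau^2)^k\le4^{-D}.$$

The function $\psi(z)=\Theta^{1/2}\ell'(z)$ has degree at most $D$. Its error is at most $2\mathrm e^{9/8}MN2^{-D}\le7MN2^{-D}$. □

We now choose the distributions. Let $U=\mu^3$ for an integer $\mu\ge4R$, and identify every pair $(V_j^+,V_j^-)$ with one fixed pair $(V^+,V^-)$. Let $X$ consist of the pairs $x=(x^+,x^-)$ of $\mu$-subsets of $V^+$ and $V^-$. Let $Y$ consist of the pairs of orderings of these two sets.

Given $y\in Y$ and $z\in Z$, sample $x\sim\pi_{y,z}$ as follows. For $i=1,\dots,4$, take the first $R+z^i$ nodes of block $i$. Since $z\in Z$, this selects the same number $\kappa\le4R$ of nodes on both sides. Then choose a uniform set $I$ of $\mu-\kappa$ positions in $\{4R+1,\dots,U\}$, and take the nodes in these positions on both sides.

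**Lemma 6** *For every $z\in Z$ and $g:X\to\mathbb R$, the left-hand side of (9) is at most $(9R/\mu)\,\mathbb Eg^2$.*

*Proof* We may assume that $\mathbb Eg=0$ and $\mathbb Eg^2=1$. Let $\vartheta_k$ be the average of $g(x)g(x')$ over the pairs with $|x^+\cap x'^+|=|x^-\cap x'^-|=k$. Both marginals are uniform, so $|\vartheta_k|\le1$.

The left-hand side of (9) equals $\mathbb Eg(x)g(x')$, where $x,x'$ use the same uniform $y$ and independent position sets $I,I'$. Given $I$ and $I'$, this expectation is $\vartheta_{\kappa+|I\cap I'|}$. The sets $I,I'$ meet with probability at most $\mu^2/(U-4R)\le2/\mu$. The left-hand side of (9) is therefore at most $|\vartheta_\kappa|+2/\mu$.

To bound $\vartheta_\kappa$, let $\zeta$ be uniform in $(V^+)^\mu\times(V^-)^\mu$. If $\zeta$ has no repeated entry, let $\hat g(\zeta)$ be the value of $g$ at the corresponding pair of sets. Otherwise let $\hat g(\zeta)=0$. Then $\mathbb E\hat g=0$ and $\mathbb E\hat g^2\le1$.

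Obtain $\zeta'$ by keeping $\kappa$ uniformly chosen entries on each side and redrawing the others. The orthogonal (Efron–Stein) decomposition $\hat g=\sum_T\hat g_T$ [16, Chapter 8] gives

$$\mathbb E\hat g(\zeta)\hat g(\zeta')=\sum_{T\ne\emptyset}\Pr[\text{all entries in }T\text{ are kept}]\;\mathbb E\hat g_T^2\ \in\ [0,\kappa/\mu].$$

Let $\mathcal E$ be the event that the original and the redrawn entries are all distinct. It contributes $\Pr[\mathcal E]\,\vartheta_\kappa$ to this expectation. Its complement has probability at most $4\mu^2/U=4/\mu$, and the same bound holds conditionally on any $\zeta$ without repetitions. By symmetry between $\zeta$ and $\zeta'$, the complement contributes at most $\mathbb E[\hat g(\zeta)^2\mathbf 1_{\mathcal E^c}]\le4/\mu$ in absolute value.

Thus $|\vartheta_\kappa|\le2(\kappa+4)/\mu$, and the total is at most $(8R+10)/\mu\le9R/\mu$. □

*Proof of Theorem 1* If $b\le n$, take the single arc $(s,t)$ with $c^1_{st}=b$ and $c^2_{st}=1$. Assume now that $b>n$, and set

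$$D=3\lceil n^\gamma\rceil,\qquad\mu=144R|Z|^2(H^2D)^4,\qquad U=\mu^3,\qquad K=UH^2D.$$

These numbers do not depend on $b$ and are bounded by fixed polynomials in $D$. For $\gamma$ small enough and $n$ large, we therefore have $4HK\le n$. Put

$$L=\lfloor\log_2(b/K)\rfloor,\qquad W=\lfloor2^L/H\rfloor.$$

Then $1\le L\le D$, $HW\le2^L$ and $W\ge b/(4HK)\ge1$. Moreover $q\le H^2D$, so $b_0\le Uq2^L\le b$. The instance of Section 2 is thus defined, and it has $2Uq+2\le n$ nodes. By Lemma 6 and the choice of $\mu$, condition (9) holds.

Let $Q$ be a relaxation of size $N\le2^{n^\gamma}$, and let $\varepsilon=\min_yQ(c_y)$. By Lemma 1, it suffices to prove that $\varepsilon\le n/b$. We may assume that $\varepsilon>0$.

For $x\in X^q$, the cut $C_x=\{s\}\cup\bigcup_j(x_j^+\cup x_j^-)$ is feasible by (4). The standard factorization argument [9] gives positive semidefinite matrices of order at most $N+1$ with

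$$c_y(C_x)-\varepsilon=\langle P(x),B(y)\rangle\qquad\text{for all }x,y. \tag{13}$$

To see this, replace $\mathcal L$ by the affine hull of the feasible pairs $(d,w)$, and restrict $S$ to the span of the ranges of its feasible values. Slater's condition then holds. By duality, $c_y\cdot d-\varepsilon=\langle S(d,w),B_y\rangle+\beta_y$ on $\mathcal L$, for some $B_y\succeq0$ and $\beta_y\ge0$. Evaluate this at a fixed lift of $d^{C_x}$, and account for $\beta_y$ with one more diagonal entry.

If $x$ lies in the support of $\pi_{y,z}$, then $C_x$ separates no link outside the blocks. For each check, the number of separated links equals its violation. Hence $c_y(C_x)=\operatorname{viol}(z)$.

The entries in (13) are at most $n^2$. Lemma 5 therefore gives a function $\psi$ satisfying the hypothesis of Theorem 2 with $\eta=7n^2(N+1)2^{-D}$. As $N,b\le2^{D/3}$, we have $\eta\le1/b$ for large $n$. Consequently,

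$$\varepsilon\le\frac3b+O\Bigl(\frac{Rq^2hL\cdot HK}{b}\Bigr)\le\frac{D^{O(1)}}b.$$

The exponent is absolute, so this is at most $n/b$ when $\gamma$ is small enough and $n$ is large. □

The objectives $c_y$ are symmetric, and $c^1$ is supported on arcs leaving $s$ or entering $t$. The same proof therefore applies to undirected graphs, where a $2(n-1)$-approximate solution can be found in polynomial time [7].

We end with two consequences. The first concerns relaxations whose size may be as large as the budget itself.

**Corollary 1** *For every sufficiently large integer $b$, there is an instance with budget $b$ and $(\log b)^{O(1)}$ nodes on which every relaxation of size at most $b$ has gap at least $b/(\log b)^{O(1)}$.*

*Proof* Apply Theorem 1 with $n=\lceil(\log_2b)^{1/\gamma}\rceil$. □

When $c^1$ is $0/1$-valued and $G$ consists of node-disjoint $s-t$ paths, all minimal basic solutions of (1) are integral [1, Corollary 2]. On general graphs with such costs, the bound $|A|$ of Proposition 1 is nearly optimal.

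**Corollary 2** *Fix $0<\alpha<1$. For every sufficiently large $m$, there is an instance with at most $m$ arcs and $0/1$ budget costs on which every relaxation of size at most $2^{m^{\alpha\gamma/3}}$ has gap at least $m^{1-\alpha}$, even for $0/1$ objectives.*

*Proof* Apply Theorem 1 with $b=\lfloor m/5\rfloor$ and $n=\lfloor m^{\alpha/2}\rfloor$. For each arc $(u,v)$, add $c^1_{uv}$ paths of length two from $u$ to $v$, each through a new node. Give the new arcs budget cost $1$ and the old arcs budget cost $0$. There are at most $n^2+4b\le m$ arcs.

A feasible cut of the new instance restricts to a feasible cut of the old one. Conversely, a feasible cut of the old instance extends to a feasible cut of the new one by placing each new node on the side of its predecessor. Hence a relaxation of the new instance projects to a relaxation of the old one of the same size. Extending an objective by zeros preserves both its optimum and its relaxed value.

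For large $m$ we have $m^{\alpha\gamma/3}\le n^\gamma$ and $b/n\ge m^{1-\alpha}$, and the claim follows. □

## 5 Conclusion

For budgets up to $2^{n^\gamma}$, no objective-independent linear or semidefinite relaxation of size at most $2^{n^\gamma}$ improves the worst-case guarantee of the natural relaxation by more than a factor $O(n)$. A family of valid inequalities with a substantially better guarantee must either be selected using the objective or have no small extended formulation. Our results do not exclude cutting plane algorithms that work with such families.

The constant $\gamma$ given by the proof is small, and we have not tried to optimize it. We leave open whether a gap polynomial in $n$ requires size $2^{\Omega(n)}$, and whether a similar lower bound holds for planar graphs.
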